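# Minimax Validation of Error-Prone Time-Varying Exposures: Trading Waves of Chart Review Against the Curse of Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Corrections for exposure misclassification usually rest on a validation sample collected in one or a few waves. We show that when the exposure is recorded at $T$ visits, the number of waves changes the exponential order of the worst-case cost. Our target is the Markov g-formula for sustained exposure with discrete covariates, as it would be computed after validating the whole cohort. We assume known lower bounds on positivity, sensitivity and specificity in each covariate stratum, and otherwise allow arbitrary differential error. Over all estimators and all designs that validate $m$ visits in $r$ waves, the minimax root mean squared error is
$$\min_{0\le\theta\le 1/2} m^{-\theta}M(\theta/r)^T$$
up to factors polynomial in $T+\log m$, for an explicit function $M$. A small fixed accuracy costs $\exp(hT/r)$ validations up to subexponential factors, where $h$ measures the uncertainty about exposure that the record leaves. A budget polynomial in $T$ is therefore possible exactly when $r$ is at least of order $T/\log T$. The same exponents hold for cohorts only subexponentially larger than the budget. Without the Markov restriction, no number of waves improves on the one-wave exponent.

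*Keywords:* Causal inference, G-formula, Measurement error, Minimax rate, Multi-wave sampling, Validation data

## 1 Introduction

Exposures extracted from electronic health records are often wrong, and correcting them by chart review is expensive. In the Vanderbilt HIV cohort studied by Barnatchez et al. (2024), about one record in ten misclassified a baseline AIDS-defining event. Exposures such as adherence to a daily regimen are recorded again at every visit. Over a long follow-up, even a small error rate corrupts most exposure histories. An investigator then needs to know how many visits must be reviewed, and which ones.

Much is known for exposures measured once. Kennedy (2020) derived efficient estimators under partially missing exposure. Barnatchez et al. (2024) used control variates to reduce the number of validations needed without modeling the error mechanism. Later work covers errors in both outcome and exposure (Barnatchez et al., 2025), several misclassified exposures (Murali et al., 2026), and targeted estimation in two-phase designs (Qiu et al., 2026). Errors in longitudinal records have been handled through imputation models (Giganti et al., 2020).

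Validation can also proceed in waves, each planned using the results of the earlier ones. Existing designs use early waves to estimate the allocation of Neyman (1938), and judge the benefit by the variance attained in a fixed model (McIsaac and Cook, 2015; Chen and Lumley, 2020; Shepherd et al., 2023).

Longitudinal problems bring a further difficulty. Weighting estimators have variance exponential in $T$, which is known as the curse of horizon (Liu et al., 2018). With correctly measured exposures, a Markov assumption and adequate overlap remove it (Kallus and Uehara, 2020; Yin and Wang, 2020). To our knowledge, no minimax theory describes what happens when each exposure must be obtained by chart review.

We give such a theory for the Markov g-formula under stratum-wise bounds on positivity and error rates. We determine the minimax error, up to polynomial factors, for every budget, horizon and number of waves. Its root-$m$ regime with one wave corresponds to Neyman allocation. With $r$ waves, the exponential part of the budget needed for fixed accuracy falls to its $r$th root. No improvement in the estimator alone, whether by control variates, targeting or imputation, can produce this gain.

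Several ingredients have earlier sources. Building artificial trajectories from observed transitions follows Fonteneau et al. (2013). Our design uses multilevel splitting (Kahn and Harris, 1951; Glasserman et al., 1999), and its pattern of guessing and then checking resembles speculative decoding (Leviathan et al., 2023). The one-wave threshold parallels that of Chatterjee and Diaconis (2018) for importance sampling. The lower bounds combine the idea of pointer chasing (Nisan and Wigderson, 1993) with random coding (Shannon, 1948; Gallager, 1965). Costs of limited adaptivity are also known in property testing (Canonne and Gur, 2018) and linear reinforcement learning (Johnson et al., 2024). Our contribution is the matching rate for validation studies and its exact exponential dependence on the error rates.

Section 2 defines the problem, and Section 3 gives the design and results. Section 4 evaluates the exponents in an example, and Section 5 discusses limitations. All proofs are in Web Appendix A.

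## 2 Problem Setting

### 2.1 Data and Notation

Patient $i\in\{1,\dots,n\}$ has discrete covariates $L_{it}$, a true exposure $A_{it}\in\{0,1\}$ and a recorded exposure $A^*_{it}\in\{0,1\}$ at visits $t=1,\dots,T$. The outcome is $Y_i\in[0,1]$, also written $L_{i,T+1}$. The number of covariate values is unrestricted.

Everything except the true exposures is observed in phase one. Validating visit $(i,t)$ reveals $A_{it}$.

**Definition 1.** An *$(m,r)$-design* validates $r$ successive sets of visits, called waves, with at most $m$ visits in total. Each wave may depend on the phase-one data, the results of earlier waves and external randomization.

### 2.2 Causal Estimand

We study the mean outcome under exposure at every visit, $\mathbb E[Y(\bar 1)]$. Bars denote histories. The following assumptions give our target its causal meaning.

**Assumption 1 (Consistency and sequential exchangeability).** $Y=Y(\bar 1)$ when $\bar A_T=\bar 1$, and $Y(\bar 1)\perp\!\!\!\perp A_t\mid \bar L_t,\bar A_{t-1}=\bar 1$ for every $t$.

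**Assumption 2 (Markov dynamics).** The law of $L_{t+1}$ given $(\bar L_t,\bar A_t)$ depends only on $(L_t,A_t)$.

Together with positivity, these identify $\mathbb E[Y(\bar1)]$ by the g-formula (Robins, 1986). Let $\mathbb P_n$ denote proportions in the fully validated cohort. The *oracle value* is
$$
\psi=\sum_{l_1,\dots,l_{T+1}} l_{T+1}\,\mathbb P_n(L_1=l_1)\prod_{t=1}^T\mathbb P_n(L_{t+1}=l_{t+1}\mid L_t=l_t,A_t=1).\tag{1}
$$

We treat the cohort as fixed and estimate $\psi$. This isolates the error due to incomplete validation. A *stratum* is a nonempty set $\{i:L_{it}=l\}$. Fix known constants $\pi,\alpha,\beta\in(0,1)$ with $\alpha+\beta\le1$.

**Assumption 3 (Positivity).** In each stratum, a fraction at least $\pi$ has $A_t=1$.

**Assumption 4 (Bounded error rates).** In each stratum, at most a fraction $\beta$ of those with $A_t=1$ have $A^*_t=0$, and at most a fraction $\alpha$ of those with $A_t=0$ have $A_t^*=1$.

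Errors may otherwise depend on later covariates, on the outcome and on each other. The stratum propensities and error rates are unknown. Define
$$
R(m,r,T)=\inf\ \sup\ \{\mathbb E(\hat\psi-\psi)^2\}^{1/2}.
$$
The infimum is over $(m,r)$-designs and estimators. The supremum is over cohorts of any size satisfying Assumptions 3 and 4. We write $R_n$ when it is restricted to cohorts of at most $n$ patients.

Throughout, $m\ge1$, $T\ge2$ and $1\le r\le T$. Positive constants $c,C$ depend only on $(\pi,\alpha,\beta)$ unless stated otherwise.

## 3 Methods

### 3.1 General Framework

Equation (1) is the mean outcome of a random walk. Start from a random patient's baseline covariates. At each visit, choose a truly exposed *donor* uniformly from the current stratum, and move to that donor's next covariate value.

With unlimited adaptivity, one can simulate this walk by validating random members of each stratum until an exposed one appears. This costs at most $T/\pi$ validations on average. With one wave, the whole walk must be guessed before any exposure is known. With $r$ waves, it can be guessed in $r$ pieces.

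The cost of guessing is governed by the $2\times2$ table in which Assumptions 3 and 4 hold with equality. In that table, let $q_w=\mathbb P(A^*=w\mid A=1)$ and $\lambda_w=\mathbb P(A=1\mid A^*=w)$. Then $q_1=1-\beta$, $q_0=\beta$, and
$$
\lambda_1=\frac{\pi(1-\beta)}{\pi(1-\beta)+(1-\pi)\alpha}\ \ge\ \lambda_0=\frac{\pi\beta}{\pi\beta+(1-\pi)(1-\alpha)}.
$$
Set
$$
M(s)=\sum_{w=0}^1q_w\lambda_w^{-s},\qquad h=\sum_{w=0}^1q_w\log\frac1{\lambda_w},\qquad
\rho(m,r,T)=\min_{0\le\theta\le1/2}m^{-\theta}M(\theta/r)^T.\tag{2}
$$
Thus $h$ is the average log loss of predicting exposure from the record, among exposed visits. Note that $m^{-1/2}\le\rho\le1$.

### 3.2 Obtaining the Components of the Multi-Wave Estimator

Let $\theta$ attain the minimum in (2). Put
$$
s=\theta/r,\qquad g(w)=\lambda_w^{1-s},\qquad \ell=T+\log m,\qquad K=\lceil8\ell/\pi\rceil,\qquad \bar M=(1+1/T)M(s).
$$

**Candidate walks.** A candidate walk starts from a random patient's baseline covariates. At visit $t$ it draws a donor $i$ from the current stratum with probability proportional to $g(A^*_{it})$. It also draws $K$ auxiliary members of the stratum, uniformly with replacement. It then moves to $L_{i,t+1}$. We write $Y$ for its final value. All these draws use phase-one data only.

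To validate the walk, we validate visit $t$ of the donor and the auxiliaries drawn at each step $t$. Suppose $V$ auxiliaries are exposed. Set $U=(K+1)/(V+1)$ if this is at most $2/\pi$, and $U=0$ otherwise. This estimates the inverse propensity. With $\bar g$ the stratum mean of $g(A^*_t)$, define
$$
\omega_t=A_{it}\,U\,\frac{\bar g}{g(A^*_{it})},\qquad Z_t=\prod_{u\le t}(\omega_u/\bar M)^{1/(1-s)},\qquad Z_0=1.
$$
We show below that $\bar M^T\mathbb E[Z_T^{1-s}Y]$ is within $1/m$ of $\psi$. Much of this expectation can come from rare walks with large $Z_T$. The waves are used to reach those walks in stages.

**Splitting.** Fix an integer $N\ge1$. For $k=0,\dots,\lfloor r\log_2N\rfloor$, let
$$f_k=Z_T^{1-s}Y\,1\{2^k<Z_T\le2^{k+1}\},$$
where the event is replaced by $\{Z_T\le2\}$ when $k=0$. Run the following independently and in parallel for all $k$, with thresholds $b_j=2^{\lfloor jk/r\rfloor}$.

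1. In wave 1, draw and validate $N$ candidate walks.
2. After wave $j<r$, discard each walk on which $Z$ never reaches $b_j$. Cut each remaining walk at the first $t\ge0$ with $Z_t\ge b_j$. Draw $b_j/b_{j-1}$ independent continuations of it, and validate them in wave $j+1$.
3. Let $\hat F_k$ be the sum of $f_k$ over the walks of wave $r$, divided by $Nb_{r-1}$.

One run returns $\hat\psi_0=\bar M^T\sum_k\hat F_k$.

**Enforcing the budget.** Take $N=\lfloor cm/\ell^6\rfloor$ with $c$ small. Perform $2\lceil4\log m\rceil+1$ independent runs in parallel, giving each an equal share of the budget. A run stops and returns $0$ if its next wave would exceed its share. The estimator $\hat\psi$ is the median of the runs, truncated to $[0,1]$. If $N=0$, set $\hat\psi=1/2$.

### 3.3 Theoretical Results

**Theorem 1.** *For cohorts satisfying Assumptions 3 and 4,*
$$
\frac cT\,\rho(m,r,T)\ \le\ R(m,r,T)\ \le\ C\,(T+\log m)^5\,\rho(m,r,T).
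$$
*The procedure of Section 3.2 attains the upper bound. The lower bound holds even if each validation reveals a patient's entire exposure history.*

The upper bound uses only that donor pools are determined by phase-one data and satisfy Assumptions 3 and 4. It therefore also covers the version of (1) built from nearest-neighbor pools for continuous covariates.

The lower bound also holds for estimating the population g-formula from an independent sample of any size. Indeed, the cohorts in its proof satisfy Assumption 2 when viewed as populations, and a design run on a sample from a cohort can be simulated on the cohort itself.

Let $m^*(\epsilon)$ be the least $m\ge1$ with $R(m,r,T)\le\epsilon$.

**Corollary 1.** *There is $\epsilon_0>0$ such that, for each fixed $\epsilon\in(0,\epsilon_0)$ and uniformly in $r$,*
$$
\log m^*(\epsilon)=\frac{hT}{r}+O\!\left(\frac{\sqrt{T\log T}}r+\log T\right).
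$$
*In particular, $m^*(\epsilon)$ is bounded by a polynomial in $T$ if and only if $r$ is at least of order $T/\log T$.*

#### 3.3.1 Connections to Semiparametric Theory

For large $m$ the minimum in (2) is at $\theta=1/2$, so that
$$
\rho^2=\frac1m\,M\!\left(\frac1{2r}\right)^{2T}.\tag{3}
$$
To interpret this, suppose that there are no covariates, that visits are independent draws from the extreme table, and that $Y$ is an independent fair coin. The weighting influence function is $\pi^{-T}1\{\bar A_T=\bar1\}(Y-1/2)$. Given the phase-one data, its standard deviation is of order $\pi^{-T}\prod_t\lambda_{A_t^*}^{1/2}$, which has mean $M(1/2)^T$.

Hence (3) with $r=1$ is the order of the variance under Neyman allocation of $m$ charts. For general $r$, it is a multi-wave counterpart of that variance. The quantity $2r\log M(1/(2r))$ decreases to $h$ as $r$ grows.

Markov efficiency bounds are polynomial in $T$ when the law of each $L_t$ under sustained exposure has bounded density relative to its observed law (Kallus and Uehara, 2020). One might hope that such overlap makes waves unnecessary. The next example shows that it does not.

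**Proposition 1.** *Let $\pi=1/4$ and $\alpha=\beta=1/2$. Consider cohorts satisfying Assumptions 3 and 4 in which the walk defining (1) enters each stratum with probability at most twice that stratum's share of the cohort. If $m\le2^{T/(2r)-2}$, every $(m,r)$-design and estimator has root mean squared error at least $1/3$ on some such cohort.*

This is compatible with efficiency theory, which lets $m$ grow until the nuisance functions can be learned. When strata outnumber validations, the design must instead discover which strata to visit.

### 3.4 Smaller Cohorts and Unrestricted Dynamics

The lower bound in Theorem 1 uses very large cohorts. The next result shows that its exponent already applies when the cohort is only subexponentially larger than the budget. Let $\Delta=T^{2/3}\log T$, and define $m_n^*(\epsilon)$ as above with $R_n$ in place of $R$.

**Theorem 2.** *If $n\ge me^{C\Delta}$, then $R_n(m,r,T)\ge e^{-C\Delta}\rho(m,r,T)$. Moreover, for each sufficiently small fixed $\epsilon>0$, uniformly in $n$ and $r$,*
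$$
\log m_n^*(\epsilon)=\min\{\log n,\ hT/r\}+O(\Delta).
$$

Thus, when $hT/r$ exceeds $\log n$, no design improves in the worst case on validating the whole cohort by more than a subexponential factor.

The gain from waves comes from changing donors between visits, which Assumption 2 justifies. Without that assumption, the oracle is the full-history g-formula $\psi^{\rm hist}$. It replaces the conditioning event in (1) by $\{\bar L_t=\bar l_t,\bar A_t=\bar1\}$.

**Proposition 2.** *Consider cohorts in which Assumptions 3 and 4 hold within every stratum of $(\bar L_t,\bar A_{t-1})$. For any design reviewing at most $m$ charts, in any number of waves, every estimator of $\psi^{\rm hist}$ has worst-case root mean squared error at least $(c/T)\rho(m,1,T)$.*

## 4 Numerical Example

Take sensitivity $0.90$ and specificity $0.95$, one of the settings simulated by Barnatchez et al. (2024). Let $\pi=1/2$ and $T=60$, as for five years of monthly visits. Then $\lambda_1\approx0.947$, $\lambda_0\approx0.095$ and $h\approx0.284$.

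| Waves $r$ | Fixed-accuracy factor $e^{hT/r}$ | Variance factor $M(1/(2r))^{2T}$ |
|---|---|---|
| 1 | $2.5\times10^7$ | $3.8\times10^{11}$ |
| 2 | $5.0\times10^3$ | $4.0\times10^4$ |
| 3 | $290$ | $700$ |
| 6 | $17$ | $21$ |

These are the exponential factors only. They are not sample size recommendations, since the polynomial factor in our upper bound is large at this horizon.

## 5 Discussion

For a sustained exposure under Markov dynamics, the number of validation waves is a resource in its own right. Doubling it has the same leading effect on the worst-case budget as halving the follow-up. The error-prone exposure also has a role beyond serving as a control variate. It directs the review, and lowers the per-visit exponent from $\log(1/\pi)$, its value for an uninformative record, to $h$.

The results have limitations. The polynomial factors in the two bounds do not match, and we have not studied the design by simulation. The bounds in Assumptions 3 and 4 must be known and must hold in every stratum. The theory is worst-case, so cohorts with few strata or smoothly varying error rates can be much easier. Proposition 1 treats one parameter setting and does not give the exact exponent under bounded density ratios. Models between the Markov and full-history cases remain open.

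## Web Appendix A: Proofs

### Proof of Theorem 1: Upper Bound

**Lemma 1.** *For a candidate walk, $(Z_t)$ is a nonnegative supermartingale with $Z_t\le\kappa Z_{t-1}$, where $\kappa=4/(\pi^2\lambda_0)$. Moreover,*
$$|\bar M^T\mathbb E[Z_T^{1-s}Y]-\psi|\le1/m.$$

*Proof.* Condition on the walk before step $t$. Let the current stratum have exposed fraction $p\ge\pi$, false positive rate $a\le\alpha$ and false negative rate $b\le\beta$. Take $a=0$ if $p=1$. Write
$$\omega_t=\omega^\circ\cdot pU,\qquad \omega^\circ=\frac{A_{it}\bar g}{p\,g(A^*_{it})}.$$
The two factors are independent. The first is the likelihood ratio of a uniformly chosen exposed donor to the candidate donor.

Since $V\sim\mathrm{Bin}(K,p)$ and $\binom Kv\frac{K+1}{v+1}=\binom{K+1}{v+1}$, Chernoff's bound gives
$$
\mathbb E[pU]=\mathbb P\{\mathrm{Bin}(K+1,p)\ge\pi(K+1)/2\}\in[1-e^{-\ell},1].
$$
Backward induction over $t$ yields $(1-e^{-\ell})^T\psi\le\mathbb E[Y\prod_t\omega_t]\le\psi$. As $\prod_t\omega_t=\bar M^TZ_T^{1-s}$ and $Te^{-\ell}\le1/m$, the last claim follows.

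Let $\mathbb E_1$ average over exposed members of the stratum. The weighted arithmetic–geometric mean inequality gives
$$
\|\omega^\circ\|_{1/(1-s)}=(\bar g/p)^s\,(\mathbb E_1\lambda_{A^*}^{-s})^{1-s}\le s\,\bar g/p+(1-s)\,\mathbb E_1\lambda_{A^*}^{-s}.
$$
With $\phi(\lambda)=s\lambda^{1-s}+(1-s)\lambda^{-s}$, the right side equals
$$
b\phi(\lambda_0)+(1-b)\phi(\lambda_1)+s\,\frac{1-p}p\{a\lambda_1^{1-s}+(1-a)\lambda_0^{1-s}\}.
$$
The function $\phi$ is nonincreasing on $(0,1]$, and $\lambda_0\le\lambda_1$. The expression is therefore largest at $(p,a,b)=(\pi,\alpha,\beta)$. At that point $\bar g/p=\mathbb E_1\lambda_{A^*}^{-s}=M(s)$. Hence $\|\omega^\circ\|_{1/(1-s)}\le M(s)$.

For the second factor, use
$$
\frac1{(V+1)^2}\le\frac1{(V+1)(V+2)}+\frac3{(V+1)(V+2)(V+3)}.
$$
Shifting the binomial index as above gives $\mathbb E\prod_{u=1}^j(V+u)^{-1}\le p^{-j}\prod_{u=1}^j(K+u)^{-1}$. Thus $\mathbb E(pU)^2\le1+3/(Kp)\le1+1/T$.

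Since $1/(1-s)\le2$, we obtain $\|\omega_t\|_{1/(1-s)}\le\bar M$. This is the supermartingale property. Finally, $\omega_t\le(2/\pi)\lambda_0^{-(1-s)}$ and $\bar M\ge1$ give $Z_t\le\kappa Z_{t-1}$. ∎

**Lemma 2.** *For each $k$, the estimator $\hat F_k$ is unbiased for $\mathbb Ef_k$ and has variance at most $2\kappa rN^{-2\theta}$. It uses at most $N$ walks per wave in expectation.*

*Proof.* For $k=0$ all thresholds equal $1$. Then $\hat F_0$ is an average of $N$ independent copies of $f_0\in[0,2]$, and the claims hold.

Let $k\ge1$ and $x=2^k\le N^r$. For $0\le j<r$, let $\tau_j$ be the first $t$ with $Z_t\ge b_j$, or $\infty$ if there is none. By induction on $j$, every nonnegative function $F$ of a walk satisfies
$$
\mathbb E\sum_{\text{wave }j}F=Nb_{j-1}\,\mathbb E[F;\tau_{j-1}\le T].\tag{A1}
$$
Optional stopping gives $\mathbb P(\tau_{j-1}\le T)\le1/b_{j-1}$. This proves the bound on the number of walks.

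For $j<r$, let $v_j$ be the conditional expectation of $f_k$ given the walk up to $\tau_j\wedge T$. Let $v_r=f_k$. Since $f_k\ne0$ implies $Z_T>x\ge b_j$, we have $v_j=0$ on discarded walks. It follows that
$$H_j=\frac1{Nb_{j-1}}\sum_{\text{wave }j}v_j$$
is a martingale with respect to the successively cut walks, with $H_0=\mathbb Ef_k$ and $H_r=\hat F_k$. Conditional independence of the continuations and (A1) give
$$
\operatorname{Var}\hat F_k\le\sum_{j=1}^r\frac{\mathbb Ev_j^2}{Nb_{j-1}}.
$$

We have $f_k\le x^{-s}Z_T$, so $\mathbb Ev_j\le x^{-s}$. For $j<r$, on $\{\tau_j\le T\}$, optional stopping gives $v_j\le x^{-s}Z_{\tau_j}\le\kappa x^{-s}b_j$. Also $v_r\le2x^{1-s}\le\kappa x^{-s}b_r$. Hence $\mathbb Ev_j^2\le\kappa x^{-2s}b_j$ for all $j$. Using $b_j/b_{j-1}\le2x^{1/r}$,
$$
\operatorname{Var}\hat F_k\le 2\kappa r\,x^{(1-2\theta)/r}/N\le2\kappa rN^{-2\theta}.\qquad∎
$$

If $N=0$, then $m\le C\ell^6$, and the upper bound follows from $\rho\ge m^{-1/2}$. Suppose $N\ge1$.

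The functions $f_k$ omit only walks with $Z_T>N^r$. These contribute at most
$$\mathbb E[Z_T^{1-s};Z_T>N^r]\le N^{-rs}=N^{-\theta}.$$
There are at most $C\ell^2$ values of $k$, and $\bar M^T\le eM(s)^T$. By Lemmas 1 and 2, a run without a budget limit has root mean squared error at most
$$
\eta:=C\ell^{3/2}M(s)^TN^{-\theta}\le C\ell^{9/2}\rho.
$$

Its expected number of validations is at most $C\ell^2\cdot rN\cdot T(K+1)\le C\ell^5N$. For $c$ small, this is at most one eighth of its share of the budget. By Markov's inequality, each run stays within its share and has error at most $\sqrt8\,\eta$ with probability at least $3/4$.

By Hoeffding's inequality, the median has error above $\sqrt8\,\eta$ with probability at most $1/m$. Therefore $\mathbb E(\hat\psi-\psi)^2\le8\eta^2+1/m\le C\ell^{10}\rho^2$. ∎

### Common Ingredients for the Lower Bounds

**Digits.** Multiply the extreme $2\times2$ table by $CT$, with $C$ large. Round the two misclassified cells down and the other two up. Add $\lceil1/(1-\pi)\rceil$ to the cell $A=A^*=1$.

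The resulting integer table satisfies Assumptions 3 and 4. Its values of $q_w$ and $\lambda_w$ differ from the original ones by factors $1+O(1/T)$. This changes $\rho$ by a bounded factor and $hT$ by a bounded amount. We therefore use the same symbols for the integer table.

Call its $D\le CT$ units *digits*. Digit $j$ has a recorded exposure $w(j)$ and a *cost* $\log(1/\lambda_{w(j)})$. The cost of a string of digits is the sum of their costs.

An *exposure set* is a set of digits containing exactly a fraction $\lambda_w$ of those with $w(j)=w$, for both values of $w$. If a stratum is divided equally among the digits and its exposed digits form an exposure set, it satisfies Assumptions 3 and 4. We use two facts:

- A uniformly random exposure set contains $j$ with probability $\lambda_{w(j)}$.
- A uniformly random member of any exposure set has recorded exposure $w$ with probability $q_w$.

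Let $X_d$ be a sum of $d$ independent variables, each equal to $\log(1/\lambda_w)$ with probability $q_w$.

**The last visit.** Fix exposure sets $E^+$ and $E^-$ with minimal overlap. Every cell of the table has size at least $cD$, so $\gamma=|E^-\setminus E^+|/|E^-|\ge c$.

The constructions for Theorems 1 and 2 and Proposition 2 have $G$ baseline groups of equal size. Group $u$ carries an independent fair bit $\sigma_u\in\{0,1\}$. Some patients are *marked*, independently of these bits.

A patient with digit $j$ at visit $T$ has outcome $1\{j\in E^+\}$. The exposure set at that visit is $E^-$ if the patient is marked and $\sigma_u=1$. Otherwise it is $E^+$. In each construction the target is then
$$
1-\frac\gamma G\sum_{u=1}^G\sigma_up_u.\tag{A2}
$$
Here $p_u$ is the probability that the oracle walk from group $u$ ends on a marked donor, and it does not depend on the bits. A group is *hit* if visit $T$ of one of its marked patients is validated.

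**Lemma 3.** *Suppose that $p_u\ge p$ for all $u$, that $G=\lceil2H\rceil$, and that every design under consideration hits at most $H$ groups in expectation. Then every such design and estimator has root mean squared error at least $cp\min(1,H^{-1/2})$ on some cohort of the construction.*

*Proof.* Condition on all randomness except the bits. The design's observations depend on $\sigma_u$ only after group $u$ is hit. Given also the bits of the groups hit, the estimator is fixed and the remaining bits are independent and fair. At least $G/2$ bits remain in expectation. By (A2), the average squared error is at least $\gamma^2p^2/(8G)$. ∎

**Lemma 4.** *Let $\theta$ attain the minimum in (2), and put $s=\theta/r$ and $\mu=M'(s)/M(s)$. Then*
$$
M(s)^Te^{-sT\mu}\min\{1,(e^{T\mu/r}/m)^{1/2}\}=\rho.\tag{A3}
$$
*For each $d\ge1$ there is $x\ge0$ with*
$$
|x-d\mu|\le C,\qquad\mathbb P(X_d\ge x)\ge\frac{M(s)^de^{-sx}}{d+1}.\tag{A4}
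$$

*Proof.* The logarithm of the objective in (2) has derivative $v=T\mu/r-\log m$ at $\theta$. Thus $v\ge0$ if $\theta=0$, $v\le0$ if $\theta=1/2$, and $v=0$ otherwise. In all three cases $\min(1,e^{v/2})=e^{\theta v}$, which gives (A3).

Under the tilted probabilities $q_w\lambda_w^{-s}/M(s)$, the number of summands of $X_d$ with $w=0$ is binomial. Its mode lies within $1$ of its mean and has probability at least $1/(d+1)$. Let $x$ be the corresponding value of $X_d$. Undoing the tilt gives (A4). ∎

### Proof of Theorem 1: Lower Bound

Take one patient for each $(u,j_1,\dots,j_T)$, with
$$L_t=(u,j_1,\dots,j_{t-1}),\qquad A^*_t=w(j_t).$$
The strata form $G$ trees. Give each stratum with $t<T$ an independent, uniformly random exposure set.

Fix a real number $x$. Mark a patient if $A_1=\dots=A_{T-1}=1$ and $(j_1,\dots,j_{T-1})$ has cost at least $x$. Then $p_u=\mathbb P(X_{T-1}\ge x)$.

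Say that a stratum with $t<T$ is *opened* in the first wave that validates any visit of any of its members. The results of the first $k-1$ waves depend on the random exposure sets only through the strata opened in those waves. This remains true if whole charts are revealed. When wave $k$ is chosen, the exposure sets of unopened strata are therefore still independent and uniform.

Consider a patient selected in wave $k$. The strata on this patient's path that were unopened before wave $k$ form a final segment of the path. Call the selection *lucky* if that segment begins with a run of exposed visits of total cost at least $x/r-\log(1/\lambda_0)$. Considering the shortest initial run with this cost shows that a selection is lucky with conditional probability at most $e^{-x/r}/\lambda_0$.

Suppose group $u$ is hit through a marked patient. Divide this patient's first $T-1$ strata into at most $r$ consecutive segments, according to the wave that opened them. One segment, opened in wave $k$ say, has cost at least $x/r$.

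Some patient selected in wave $k$ belongs to the last stratum of that segment. This patient shares all digits of the segment except possibly the last, and has the same first unopened stratum. The selection is therefore lucky.

Every hit group thus contains a lucky selection, so we may take $H=me^{-x/r}/\lambda_0$. Lemma 3 gives, for every $x$,
$$
R(m,r,T)\ge c\,\mathbb P(X_{T-1}\ge x)\,\min\{1,(e^{x/r}/m)^{1/2}\}.\tag{A5}
$$
Choose $x$ from (A4) with $d=T-1$. By (A3), the right side is at least $c\rho/T$. ∎

### Proof of Corollary 1

Take $x=hT-C\sqrt T$ in (A5). Chebyshev's inequality gives $\mathbb P(X_{T-1}\ge x)\ge1/2$. Hence $R\ge\epsilon_0$ for some $\epsilon_0>0$ whenever $m\le e^{x/r}$. This proves the lower bound on $m^*$.

For the upper bound, Hoeffding's lemma gives $\log M(s)\le hs+Cs^2$. Take
$$
m=\left\lceil\exp\{hT/r+C_1(\sqrt{T\log T}/r+\log T)\}\right\rceil,
$$
and evaluate the objective in (2) at $\theta=\min\{1/2,\ r\sqrt{(\log T)/T}\}$. This gives $\rho\le T^{C-C_1/2}$. Also $\ell\le C(1+C_1)T$. For $C_1$ large, depending on $\epsilon$, Theorem 1 yields $R\le\epsilon$. ∎

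### Proof of Proposition 1

Let $L_t=(x,\zeta)\in\{0,1\}^T\times\{\pm1\}$. At baseline, $x$ is uniform and $\zeta=1$. Divide each stratum equally among the eight values of $(j,\varepsilon,A_t^*)\in\{0,1\}\times\{\pm1\}\times\{0,1\}$. The next state replaces $x_t$ by $j$ and $\zeta$ by $\zeta\varepsilon$. The outcome is the indicator that the final sign is $+1$.

Write $x_{-t}$ for $x$ with coordinate $t$ deleted, and call $(t,x_{-t})$ a *switch*. Give each switch an independent fair bit $\varphi(t,x_{-t})$. Set $A_t=1$ exactly when
$$j=x_t\oplus\varphi(t,x_{-t})\quad\text{and}\quad\varepsilon=\chi(t,x),$$
for signs $\chi$ specified below. Assumptions 3 and 4 hold.

Each exposed transition permutes the values of $x$. Under the oracle walk, $x$ is therefore uniform at every visit. The observed $L_t$ is uniform on all states for $t\ge2$, so the overlap condition holds.

The pairs $(t,x)$ split into $2^T$ disjoint exposed trajectories. Draw a fair bit $\sigma$. Choose $\chi$ uniformly subject to its product along each trajectory being $2\sigma-1$. Then $\psi=\sigma$.

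Let a validation at $(t,x)$ reveal both $\varphi(t,x_{-t})$ and $\chi(t,x)$. Fix $\varphi$. Any record of the review in which no trajectory is completely queried has the same probability under $\sigma=0$, under $\sigma=1$, and under independent fair signs $\chi$. We show that, under independent signs, no trajectory is completely queried with probability at least $1/2$. The average squared error is then at least $1/8$, which proves the claim.

Call two switches *linked* if they lie on a common trajectory. Two switches determine at most one possible route between them. They are linked only if each intermediate switch on that route has a prescribed bit.

Put $f=\lceil2\log_2m\rceil$. Consider each pair of queried switches in the wave in which the pair first becomes queried. If at least $f$ of its intermediate switches were unqueried before that wave, it is linked with conditional probability at most $2^{-f}$. There are at most $m^2/2$ pairs. With probability at least $1/2$, no such pair is linked.

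On this event, let $\delta_k$ be the largest time difference between linked switches queried by wave $k$, with $\delta_0=0$. A newly queried linked pair has at most $\delta_{k-1}+1$ previously queried intermediate switches, because these are linked to each other. It has at most $f-1$ other intermediate switches. Hence $\delta_k\le\delta_{k-1}+f+1$.

The bound on $m$ now gives $\delta_r\le r(f+1)<T-1$. No trajectory is therefore completely queried. ∎

### Proof of Theorem 2

Let $d=\lfloor(T-1)^{2/3}\rfloor$ and $J=\lfloor(T-1)/d\rfloor$. Divide the first $Jd$ visits into $J$ epochs of length $d$. The remaining visits form epoch $J+1$. Fix $x\ge0$ with $\mathbb P(X_d\ge x)>0$, and put
$$B=\max\{1,\lfloor e^x/(8J)\rfloor\}.$$

**A code.** A *codeword* is a Cartesian product of $d$ exposure sets. Call a string of $d$ digits *costly* if its cost is at least $x$. A costly string belongs to a uniformly random codeword with probability at most $e^{-x}$. By symmetry, all codewords contain the same number of costly strings. That number is therefore at most $D^de^{-x}\le D^d/B$.

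There exist $B$ codewords such that, in each one, at most a fraction $1/(2J)$ of the costly strings belong to another. This is trivial for $B=1$. Otherwise, draw $2B$ independent codewords. The expected fraction for each is at most $2Be^{-x}\le1/(4J)$. Choose a realization whose average fraction obeys this bound, and keep its better half.

Index these codewords by *symbols* $1,\dots,B$. A costly string that belongs to exactly one of them *decodes* to that symbol.

**The cohort.** Let $k$ be the smaller of $\lfloor J/r\rfloor$ and the least integer $k'\ge0$ with $B^{k'}\ge m$. Take $k'=\infty$ if no such integer exists. The covariate records three things: the group $u$, a *window* holding the patient's last $k$ symbols, and the earlier digits of the current epoch. The window starts empty and grows until it has length $k$. Each group has $B^{k+1}D^d$ patients.

At the start of each of the first $J$ epochs, divide every stratum equally among the $D^d$ strings. At the end of the epoch, give each patient whose string decodes the decoded symbol. No symbol receives more than a fraction $1/B$ of the starting stratum in this way. Assign symbols to its other patients so that each receives exactly $1/B$. Then update the window and erase the digits.

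By induction, each window of length $a\le k$ holds $B^{k-a+1}D^d$ patients of a group at the start of an epoch. All the required divisions are therefore possible. In epoch $J+1$ the covariate stays fixed through visit $T$, and each stratum is divided equally among the digits at every visit.

Draw independent uniform symbols $z_{u1},\dots,z_{uJ}$ for each group. A stratum in epoch $j$ is *on track* if its window agrees with the most recent symbols among $z_{u1},\dots,z_{u,j-1}$. In epoch $j\le J$, on-track strata use the exposure sets of codeword $z_{uj}$. All other strata before visit $T$ use $E^+$. Mark the patients who are on track at visit $T$.

An on-track oracle walk draws a uniform string from the current codeword. It stays on track if that string decodes. Hence
$$
p_u\ge\left\{\mathbb P(X_d\ge x)\Big(1-\frac1{2J}\Big)\right\}^J\ge\frac12\,\mathbb P(X_d\ge x)^J.
$$

**Counting hits.** Fix a group $u$. Let $Q_u$ be its number of validated visits, listed by wave and in a fixed order within each wave. Call such a visit *ahead* if it is validated in wave $i$ and lies in an epoch later than $ik$. Since $rk\le J$, a hit requires a visit that is ahead and on track.

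Consider a modified review in which every ahead visit of group $u$ is answered as though it were off track. In that review, the choice of wave $i$ depends on the symbols of group $u$ only through the first $(i-1)k$. The window of an ahead visit in wave $i$ is compared with $k$ later symbols. Each ahead visit is therefore on track with conditional probability $B^{-k}$.

Let $Q=\lfloor B^k/2\rfloor$. Let $\mathcal E$ be the event that one of the first $Q$ validated visits of group $u$ is ahead and on track. The real and modified reviews select the same visits through the first wave containing an ahead, on-track visit. Thus $\mathcal E$ is the same event in both. Outside $\mathcal E$, they also have the same value of $\min(Q_u,Q)$. It follows that
$$
\mathbb P(\mathcal E)\le B^{-k}\,\mathbb E\min(Q_u^{\rm mod},Q)\le B^{-k}\,\mathbb EQ_u+\tfrac12\mathbb P(\mathcal E).
$$
Hence $\mathbb P(\mathcal E)\le2B^{-k}\mathbb EQ_u$.

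A hit implies either $\mathcal E$ or $Q_u>B^k/2$. By Markov's inequality, it has probability at most $4B^{-k}\mathbb EQ_u$. Summing over $u$ allows us to take $H=4mB^{-k}$.

**Conclusion.** We have $B^k\le mB$ and $\log B\le x\le Cd$. The cohort size is therefore
$$\lceil2H\rceil B^{k+1}D^d\le9mB^2D^d\le me^{C\Delta}.$$
Also $\log B\ge x-\log(16J)$, so $\lfloor J/r\rfloor\log B\ge Jx/r-C\Delta$. For $n\ge me^{C\Delta}$, Lemma 3 gives
$$
R_n(m,r,T)\ge c\,\mathbb P(X_d\ge x)^J\min\{1,(e^{Jx/r-C\Delta}/m)^{1/2}\}.\tag{A6}
$$

Choose $x$ from (A4). Then $|Jx-T\mu|\le C\Delta$ and $\mathbb P(X_d\ge x)^J\ge M(s)^Te^{-sT\mu-C\Delta}$. Equations (A3) and (A6) give $R_n\ge e^{-C\Delta}\rho$.

For the second claim, choose $x=\max\{0,hd-C\sqrt{d\log T}\}$. Hoeffding's inequality gives $\mathbb P(X_d\ge x)\ge1-1/(2T)$, and $Jx\ge hT-C\Delta$. By (A6), $R_n\ge c$ whenever $m\le\min(n,e^{hT/r})e^{-C\Delta}$. The matching upper bound follows from Corollary 1 and from the option of validating all visits, of which there are at most $nT$. ∎

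### Proof of Proposition 2

Take $2m$ patients for each $(u,j_1,\dots,j_T)$, listed in uniformly random order. Set $L_t=u$ and $A_t^*=w(j_t)$ for $t\le T$, so that the digits are not recorded. For $t<T$, set $A_t=1\{j_t\in E^+\}$.

Mark a patient if $A_1=\dots=A_{T-1}=1$ and $(j_1,\dots,j_{T-1})$ has cost at least $x$. Every history stratum is a union of blocks with the proportions of the integer table, so the assumptions hold. The target $\psi^{\rm hist}$ has the form (A2) with $p_u=\mathbb P(X_{T-1}\ge x)$.

Each phase-one record is shared by at least $2m$ patients, and at most a fraction $e^{-x}$ of them are marked. Condition on the digits of all patients reviewed so far. A newly selected patient is uniform among the unreviewed patients with the same record, and so is marked with probability at most $2e^{-x}$.

We may therefore take $H=2me^{-x}$, whatever the number of waves. Lemma 3 gives the bound (A5) with $r=1$, and Lemma 4 with $r=1$ completes the proof. ∎
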